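# A SHORT PROOF OF THE ITERATION BOUND OF THE NON-DUAL SIGNATURE METHOD FOR THE ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Paparrizos showed that his non-dual signature method solves a full dense $n\times n$ assignment problem in at most $(n-1)(n-2)/2$ iterations. We give a shorter, self-contained proof, valid for all real costs and all ways of breaking ties. The iterations are counted by one nonnegative integer, which grows at every pivot and ends at exactly $(n-1)(n-2)/2$.*

*We also verify that the bound is attained, and we show that on full dense problems the unmodified method can be implemented in $O(n^3)$ time.*

**Keywords:** Assignment problem, Signatures, Dual simplex method, Pivoting, Potential function.

## 1. INTRODUCTION

Many polynomial algorithms for the assignment problem have followed Kuhn's [8] Hungarian method (*see* the survey of Akgül [2]). Among them are the signature methods of Balinski [4, 5] and Goldfarb [7]. These pivot on spanning trees and are guided by the degrees of the nodes. Balinski's methods keep the tree dual feasible and need at most $(n-1)(n-2)/2$ pivots.

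Paparrizos [9] found that dual feasibility can be given up for a while. His method groups the pivots into stages, and the trees inside a stage may be neither primal nor dual feasible. His main theorem [9, Theorems 8 and 9] says that a full dense problem is nevertheless solved in at most $(n-1)(n-2)/2$ iterations. The proof has three parts:

- three lemmas on strong bases, imported from [5];
- two lemmas on extreme reduced costs and a further induction, which recover dual feasibility;
- a count of the iterations by levels and, inside each level, by stages.

Later work turned to other algorithms. Akgül and Ekin [3] modified the method into a dual feasible forest algorithm that runs in $O(n^3)$ time. Related algorithms are due to Achatz, Kleinschmidt and Paparrizos [1] and to Paparrizos [10].

Here we leave the method unchanged and simplify its proof. In place of the theory of strong bases we use only the remark that columns of degree one are adjacent to the root. Dual feasibility follows from one invariant, and the count follows from one potential. Both are checked on a single pivot, and no result from the literature is needed.

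Several ingredients are not ours. The invariant comes from shifting the dual variables on all candidate subtrees at once. This is the dual step of the Hungarian method, and Akgül and Ekin [3], the closest earlier work, use it in their algorithm. We use it only in the analysis. The two terms of the potential reflect Balinski's levels [4, 5] and the observation in [9] that, inside a level, a subtree once moved stays below a column of degree at least three. Our contribution is to combine these into a quantity that increases at every pivot, so that levels and stages need not be matched against each other.

Section 2 fixes the notation and section 3 states the algorithm. In section 4 we prove the main theorem and show that its bound is attained. Section 5, which the main theorem does not need, lowers the time bound of [9] from $O(n^4)$ to $O(n^3)$. The last section contains some remarks.

## 2. PRELIMINARIES

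Let $n\ge 2$ and let the costs $c_{ij}$, $1\le i,j\le n$, be arbitrary real numbers. The problem is

$$(\mathrm{AP}):\quad \min \sum_{i,j}c_{ij}x_{ij},\qquad \sum_j x_{ij}=1,\quad \sum_i x_{ij}=1,\quad x_{ij}\ge 0 .$$

By a "tree" we mean a spanning tree of the complete bipartite graph on the $n$ rows and the $n$ columns. In an edge $(i,j)$ the row is written first. A tree has $2n-1$ edges, so its column degrees add up to $2n-1$.

The equations of (AP) have a unique solution supported on a given tree $T$. If it is nonnegative, $T$ is "primal feasible". Choose dual variables with $u_i+v_j=c_{ij}$ for $(i,j)\in T$. The reduced costs

$$w_{ij}(T)=c_{ij}-u_i-v_j$$

depend only on $T$. If they are all nonnegative, $T$ is "dual feasible". Every feasible $x$ satisfies

$$\sum_{i,j}c_{ij}x_{ij}=\sum_i u_i+\sum_j v_j+\sum_{i,j}w_{ij}(T)x_{ij}.$$

Hence a tree that is both primal and dual feasible gives an optimal solution.

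All trees are rooted at row 1. A node is "above" another, and the other is "below" it, if it is a proper ancestor of the other. We write $[i\in S]$ for the number that is 1 when $i\in S$ and 0 otherwise.

**DEFINITION 1:** A column is a "leaf" if its degree is 1, "inner" if its degree is at least 2, and "heavy" if its degree is at least 3.

## 3. THE NON-DUAL SIGNATURE METHOD

The algorithm of [9] is as follows. Ties are broken arbitrarily.

*Step 0.* Join row 1 to every column. Join each row $i\ne1$ to one column $j$ minimizing $c_{ij}-c_{1j}$. This tree is dual feasible, with $u_1=0$, $v_j=c_{1j}$ and $u_i=\min_j(c_{ij}-c_{1j})$.

*Step 1 (start of a stage).* If no column is heavy, stop. Otherwise declare "waiting" every heavy column that has no heavy column above it. A waiting column $\ell$ and the nodes below it form the "candidate subtree" $S_\ell$. The edge from $\ell$ to its parent is its "candidate edge". At any moment, $T_-$ is the union of the $S_\ell$ over the columns still waiting, and $T_+$ is the set of all other nodes.

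*Step 2 (an iteration).* Choose a row $g\in T_-$ and a column $h\in T_+$ minimizing $w_{gh}(T)$. Let $\ell$ be the waiting column with $g\in S_\ell$. Replace its candidate edge by $(g,h)$. Column $\ell$ stops waiting, so $S_\ell$ passes from $T_-$ to $T_+$. If some column still waits, repeat Step 2. Otherwise go to Step 1.

The candidate subtrees are disjoint, and each is attached to the rest of the tree by its candidate edge alone. An iteration detaches one of them, $S=S_\ell$, and hangs it from $h$, without touching the other waiting subtrees. The result is a tree $T'$ with the following properties.

(a) Column $\ell$ loses an edge, column $h$ gains one, and the other columns keep their degrees. In particular, a waiting column is still heavy when its turn comes.

(b) A node outside $S$ has the same nodes above it as before, and they all lie outside $S$. Every node of $S$ is now below $h$.

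(c) Put $\delta=w_{gh}(T)$. Dual variables for $T'$ are obtained by adding $\delta$ to $u_i$ for the rows of $S$ and subtracting $\delta$ from $v_j$ for the columns of $S$. Thus

$$w_{ij}(T')=w_{ij}(T)-\delta\,[i\in S]+\delta\,[j\in S]. \tag{1}$$

## 4. JUSTIFICATION OF THE ALGORITHM

**LEMMA 1:** *Inner columns stay inner, every leaf column is a child of the root, and Step 2 can always be carried out.*

*Proof:* By (a), only heavy columns lose an edge, so inner columns stay inner. A leaf column $j$ has therefore never lost an edge, and it still has its initial edge $(1,j)$.

The column degrees add up to less than $2n$, so a leaf column exists. It lies in $T_+$, since it is not heavy and has no column above it. The children of a waiting column are rows of $T_-$. So the minimum in Step 2 is taken over a nonempty set. △

**LEMMA 2:** *If the algorithm stops, its last tree has exactly $n-1$ inner columns and is primal feasible.*

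*Proof:* The column degrees are 1 or 2 and add up to $2n-1$, so exactly one column is a leaf. Match it to the root (Lemma 1), and match every other column to its only child. This is a perfect matching contained in the tree. △

**LEMMA 3:** *The tree is dual feasible whenever Step 1 is reached.*

*Proof:* This holds after Step 0. Suppose that a stage starts with a dual feasible tree. For the current $T$ and $T_-$ put

$$z_{ij}(t)=w_{ij}(T)-t\,[i\in T_-]+t\,[j\in T_-].$$

We claim that throughout the stage there is a number $t$ for which all $z_{ij}(t)$ are nonnegative. At the start take $t=0$.

Consider an iteration, with $\delta=w_{gh}(T)$. Since $\delta-t=z_{gh}(t)\ge0$, we have $\delta\ge t$. Raising $t$ to $\delta$ lowers only the entries with $i\in T_-$, $j\in T_+$, and these stay nonnegative by the choice of $(g,h)$. The pivot then changes $w$ according to (1) and removes $S$ from $T_-$. These two changes cancel in $z_{ij}(\delta)$. So the claim holds after the iteration, with $t=\delta$.

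At the end of the stage $T_-$ is empty, and $w_{ij}(T)=z_{ij}(t)\ge0$. △

It remains to count the iterations.

**DEFINITION 2:** A column is "covered" if it has a heavy column above it and is not waiting. Let $m$ be the number of inner columns and $s$ the number of covered columns. The "potential" is

$$P=\frac{m(m-1)}2+s .$$

**LEMMA 4:** *Step 1 leaves $P$ unchanged, and every iteration raises $P$ by at least one.*

*Proof:* The columns declared waiting in Step 1 have no heavy column above them, so they were not covered. Hence Step 1 changes neither $m$ nor $s$.

Consider an iteration. Covered columns are inner by Lemma 1, and the waiting column $\ell$ is inner but not covered. So $s\le m-1$ before the pivot.

*Case (1).* Column $h$ is a leaf. Then $m$ rises by one, so the first term of $P$ gains $m$. The second term loses at most $m-1$.

*Case (2).* Column $h$ is inner. Then $m$ is unchanged and $h$ is heavy after the pivot. By (b), all columns of $S$ are now covered, including $\ell$, which was not covered before. A covered column outside $S$ stays covered, because the columns above it are the same and none of them loses an edge. So $s$ rises. △

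**THEOREM 5:** *For every full dense $n\times n$ assignment problem and every way of breaking ties, the algorithm stops after at most $(n-1)(n-2)/2$ iterations. Its last tree is primal and dual feasible, and so gives an optimal solution.*

*Proof:* The potential is bounded and every stage contains an iteration, so by Lemma 4 the algorithm stops. The last tree is primal and dual feasible by Lemmas 2 and 3. It has $m=n-1$, and $s=0$ because no column is heavy. Thus $P$ starts at a nonnegative value, gains at least one in each iteration, and ends at $(n-1)(n-2)/2$. △

This completes the proof of the main theorem. In [9] the bound is shown to be sharp by appeal to Balinski's [4] costs $(n-i)(n-j)$. Up to row and column constants, which do not affect the algorithm, these are the costs $ij$. We check the example directly.

**THEOREM 6:** *For $c_{ij}=ij$ the algorithm takes exactly $(n-1)(n-2)/2$ iterations.*

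*Proof:* Any two edges $(i,j)$, $(i',j')$ of a dual feasible tree satisfy

$$0\le w_{ij'}+w_{i'j}=(i-i')(j'-j).$$

So $i<i'$ implies $j'\le j$. Regarded as cells of the cost matrix, the $2n-1$ edges therefore form a staircase from $(1,n)$ to $(n,1)$, each step going one cell down or one cell to the left.

Let $j$ be a heavy column, occupying rows $a,\dots,b$ with $a<b$. The cells to its right lie in rows $\le a$, and the cells to its left lie in rows $\ge b$. Hence column $j$ separates the root from every column $j'<j$, that is, it is above all of them. It follows that only one column waits. By induction and Lemma 3, every stage is a single iteration and every tree is a staircase.

Two staircases that differ in one cell differ by the flip of a corner. So an iteration raises $\sum_{(i,j)\in T}j$ by at most one. Step 0 joins all rows $i\neq1$ to column 1, so this sum starts at $n(n+1)/2+n-1$. In the last tree all columns but one have degree 2, so the sum is at least $n(n+1)-n$. The difference is $(n-1)(n-2)/2$, and Theorem 5 gives the reverse inequality. △

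## 5. THE RUNNING TIME

An iteration plainly takes $O(n^2)$ time, so Theorem 5 gives the $O(n^4)$ bound of [9]. Note 1 of [9] doubts that the devices which make other signature methods cubic apply here, because one level may take several stages. A cubic bound can still be obtained, by merging information from one stage into the next. The bookkeeping is of the kind used by Dijkstra [6] for shortest paths and by Tarjan [11] for branchings.

**THEOREM 7:** *On full dense problems the algorithm of section 3 can be implemented with $O(n^3)$ arithmetic operations and comparisons.*

*Proof:* Store $T$, $u$ and $v$, so that any reduced cost is available in constant time. Step 0 takes $O(n^2)$ time. Step 1 and the update in Step 2 take $O(n)$ time each. By Theorem 5, only the choice of $(g,h)$ needs attention.

For each candidate subtree $S$ keep a table that gives, for every column $j$, a row $r(S,j)\in S$ minimizing $c_{ij}-u_i$. This row also minimizes $w_{ij}$ over the rows of $S$. By (c), the $u_i$ of $S$ only change by a common amount during the stage, so the table stays valid.

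*Using the tables.* Let each waiting subtree $S$ remember an edge of least reduced cost from its rows to the columns of $T_+$. The reduced costs of such edges do not change while $S$ waits. So each column $j$ has to be examined only once for $S$, through the edge $(r(S,j),j)$, either at the start of the stage or just after $j$ joins $T_+$. Each iteration takes the best remembered edge. A stage of $k$ iterations thus costs $O(kn)$, and all stages together cost $O(n^3)$.

*Building the tables.* Compute them from scratch, in $O(n^2)$ time, for the first stage and after every stage in which $m$ has risen. This happens at most $n$ times.

In any other stage, each candidate subtree is hung from a column that is heavy after the pivot. For the rest of the stage no node of $T_+$ is moved and no column of $T_+$ loses an edge. So each old candidate subtree lies inside a single candidate subtree of the next stage.

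The rows of a new candidate subtree therefore consist of the rows of some whole old ones, together with additional rows that belonged to none. Its table is obtained by merging, at a cost of $O(n)$ for each old subtree and $O(n)$ for each additional row. There is one old subtree per iteration, and a row is additional at most once between two computations from scratch. The total is again $O(n^3)$. △

## 6. CONCLUDING REMARKS

1. The proof of Theorem 5 uses only two properties of the initial tree: it is dual feasible, and its leaf columns are adjacent to the root. From any such tree, of potential $P_0$, the algorithm needs at most $(n-1)(n-2)/2-P_0$ iterations.

2. The inequality $\delta\ge t$ in the proof of Lemma 3 says that the reduced costs of the entering edges are nonnegative and nondecreasing during a stage. This is the monotonic property of [9].

3. The argument for one stage in Lemma 3 uses neither the degrees nor the right-hand sides of (AP). It applies unchanged to the odd stages of the algorithm of [9] for full dense transportation problems, and to the even stages after rows and columns are interchanged. Lemma 4 does depend on the degrees, and we claim no iteration bound for transportation problems.
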